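# Rank Monotonicity in Trace Norm Regularization: Sharp Bounds, Thresholds, and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a larger penalty gives a solution of lower rank in the trace norm formulation of multi-task learning. Let $\rho(\kappa)$ be the largest factor by which the rank can grow when the penalty is increased, over all data matrices of condition number at most $\kappa$. We show that $\rho(\kappa)\sim(\ln\kappa/\pi)^2$ as $\kappa\to\infty$, and that $\rho(1+\delta)=1+\delta^{(4\pi+o(1))/\delta^2}$ as $\delta\to0$. For problems with at most $d$ tasks or at most $d$ features, monotonicity of the rank is guaranteed up to condition number $1+(1+o(1))\sqrt{2\pi\ln\ln d/\ln d}$, and no further. The proofs use a complementarity reformulation, rational approximation, and an asymptotically sharp Schatten norm estimate for the derivative of the solution path.

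**Key words.** Multi-task learning, trace norm regularization, regularization path, condition number, semidefinite complementarity, triangular truncation.

## 1 Introduction

When $m$ regression tasks share a data matrix $A\in\mathbb R^{p\times n}$ and have responses $B\in\mathbb R^{p\times m}$, a low-rank matrix of predictors is commonly obtained from

$$W_\mu:=\arg\min_W\ \frac12\|AW-B\|_F^2+\mu\|W\|_*,\qquad \mu>0.\tag{1}$$

Pong, Tseng, Ji and Ye [18] reduce (1) to the case where $A$ has full column rank, which we assume throughout. As in their paper, let

$$M:=A^{\mathsf T}A,\qquad C:=M^{-1},\qquad E:=CA^{\mathsf T}B.$$

Their results determine the two extreme values of $r_\mu:=\operatorname{rank}(W_\mu)$. We have $r_\mu=0$ exactly when $\mu\ge\sigma_{\max}(A^{\mathsf T}B)$, and $r_\mu=n$ exactly when $(EE^{\mathsf T})^{1/2}\succ\mu C$; see [18, (19) and Proposition 3]. Both conditions are monotone in $\mu$. If $M=I$, then $W_\mu$ is obtained by thresholding singular values [7], so $r_\mu$ is nonincreasing everywhere.

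What happens between the two extremes when $M\ne I$? To measure the failure of monotonicity, we define

$$\rho(\kappa):=\sup\left\{\frac{r_\mu}{r_\nu}\ :\ \operatorname{cond}(A)\le\kappa,\ \ 0<\nu<\mu,\ \ r_\nu\ge1\right\}.\tag{2}$$

Here $\operatorname{cond}(A)$ is the ratio of the extreme singular values of $A$, and the supremum includes all dimensions and all $B$.

Earlier work on $r_\mu$ mostly compares it with the rank of a ground truth. Bach [2] gives conditions for rank consistency, and Bunea, She and Wegkamp [6] study rank selection in multivariate regression. The closest quantitative result is due to McRae [14]. For general measurements, he bounds the solution rank by $1+O(\epsilon^2)$ times the true rank, provided the sum $\epsilon$ of a restricted isometry constant and the relative noise level is small. Shang and Kong [19] bound $r_\mu$ using the dual solution at another parameter value, and Mishra et al. [15] follow the path numerically. For the Lasso, the support can change exponentially often [13]. We know of no earlier study of (2).

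In this paper, we find the behavior of $\rho$ at both ends of its range, including the constants. For ill-conditioned data,

$$\rho(\kappa)=\Big(\frac{\ln\kappa}{\pi}\Big)^2+O(\ln\kappa\,\ln\ln\kappa)\qquad(\kappa\to\infty);\tag{3}$$

see Section 3. For nearly orthogonal data,

$$\rho(1+\delta)=1+\delta^{(4\pi+o(1))/\delta^2}\qquad(\delta\downarrow0);\tag{4}$$

see Section 4. Thus monotonicity fails for every $\kappa>1$, although $\rho-1$ vanishes to infinite order at $\kappa=1$. Let $\kappa_d$ be the infimum of $\operatorname{cond}(A)$ over instances with $\min\{m,n\}\le d$ whose rank is not monotone. We also obtain

$$\kappa_d=1+(1+o(1))\sqrt{\frac{2\pi\ln\ln d}{\ln d}}\qquad(d\to\infty).\tag{5}$$

These bounds depend on the tasks sharing one data matrix. The corresponding ratio for the Lasso is at least $(\kappa+1/\kappa)^2/4$; see Section 5.

We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$, $\|\cdot\|_q$ for the Schatten $q$-norm, and $\|\cdot\|$ for the operator or Euclidean norm. We use the Hölder and Weyl inequalities for singular values [4], and the following two inequalities for $1\le q\le\infty$:

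$$2\lambda\|X\|_q\le\|PX+XP\|_q\qquad\text{if }P\succeq\lambda I\succ0,\tag{6}$$

$$2\|F^{1/2}XG^{1/2}\|_q\le\|FX+XG\|_q\qquad\text{if }F,G\succeq0.\tag{7}$$

The first follows from $X=\int_0^\infty e^{-tP}(PX+XP)e^{-tP}dt$. The second is due to Bhatia and Davis [5]. Implied constants never depend on the dimensions.

## 2 A complementarity reformulation

Let $\Lambda_\mu:=M(W_\mu-E)$, the solution of the reduced dual problem in [18]. Optimality in (1) means that $-\Lambda_\mu$ is a subgradient of $\mu\|\cdot\|_*$ at $W_\mu$. If the columns of $U$ and $V$ are the left and right singular vectors for the nonzero singular values of $W_\mu$, this says

$$\|\Lambda_\mu\|\le\mu,\qquad \Lambda_\mu V=-\mu U,\qquad \Lambda_\mu^{\mathsf T}U=-\mu V.\tag{8}$$

Define $Q_\mu:=(W_\mu W_\mu^{\mathsf T})^{1/2}$ and $Z_\mu:=\mu^2I-\Lambda_\mu\Lambda_\mu^{\mathsf T}$. By (8), $Q_\mu Z_\mu=0$ and $\mu E=-(Q_\mu+\mu C)\Lambda_\mu$. Multiplying the last identity by its transpose yields

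$$(Q_\mu+\mu C)^2-CZ_\mu C=EE^{\mathsf T},\qquad Q_\mu\succeq0,\quad 0\preceq Z_\mu\preceq\mu^2I,\quad Q_\mu Z_\mu=0.\tag{9}$$

The case $Z_\mu=0$ gives the closed form in [18, Proposition 3].

For $\nu<\mu$, adding the two subgradient inequalities gives

$$\|A(W_\mu-W_\nu)\|_F^2\le(\mu-\nu)(\|W_\nu\|_*-\|W_\mu\|_*)\le(\mu-\nu)\sqrt{r_\nu}\,\|W_\mu-W_\nu\|_F.\tag{10}$$

The last step uses the subgradient of $\|\cdot\|_*$ at $W_\nu$ with Frobenius norm $\sqrt{r_\nu}$. Hence $W_\mu$ is Lipschitz in $\mu$, and $Z_\mu$ is locally Lipschitz. So is $Q_\mu$, since $\|Q_\mu-Q_\nu\|_F\le\sqrt2\|W_\mu-W_\nu\|_F$ by [1].

Rescaling $A$ or $B$ only rescales the path and its parameter, so it suffices to differentiate at $\mu=1$. Write $Q,Z$ for the values there. By (9), any limit $(\dot Q,\dot Z)$ of difference quotients satisfies

$$(Q+C)(\dot Q+C)+(\dot Q+C)(Q+C)=C\dot ZC,\qquad \dot QZ+Q\dot Z=0.\tag{11}$$

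We partition matrices into blocks $1,2,3$ according to

$$\mathbb R^n=\operatorname{range}Q\ \oplus\ (\ker Q\cap\ker Z)\ \oplus\ \operatorname{range}Z.$$

For symmetric $X,N$, the equation $XZ+QN=0$ then reads

$$N_{11}=0,\quad N_{12}=0,\quad X_{23}=0,\quad X_{33}=0,\quad X_{13}Z_{33}+Q_{11}N_{13}=0.\tag{12}$$

The next result reduces the construction of counterexamples to a linear system. For block sizes $r,k,r$, let $\mathcal L$ be the space of symmetric matrices $X$ with $X_{23}=0$, $X_{33}=0$ and $X_{13}$ upper triangular. For each $M\succ0$, there is a unique $X\in\mathcal L$ such that

$$N:=MX+XM+2I\ \perp\ \mathcal L,\tag{13}$$

namely the minimizer of $\langle X,MX\rangle+2\operatorname{tr}X$ on $\mathcal L$. Condition (13) says that $N_{11},N_{12},N_{22}$ vanish and $N_{13}$ is strictly lower triangular.

**Proposition 1.** *Suppose the solution of (13) has $X_{22}\succ0$. Then, for $A=M^{1/2}$, there are a square matrix $B$ and parameters $\nu<\mu$ with $r_\nu=r$ and $r_\mu\ge r+k$.*

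*Proof.* For $0<\epsilon<1$, let $Q$ and $Z$ be zero except for the blocks

$$Q_{11}=\operatorname{diag}(\epsilon^{2i-1})_{i=1}^r,\qquad Z_{33}=\operatorname{diag}(\epsilon^{2j})_{j=1}^r.$$

Take $B=A(Q+C(I-Z)^{1/2})$. By (8), $W_1=Q$ and $\Lambda_1=-(I-Z)^{1/2}$. Thus $(Q_1,Z_1)=(Q,Z)$.

Let $(X^\epsilon,N^\epsilon)$ be a limit of difference quotients of $(Q_\mu,Z_\mu)$ along a sequence $\mu\downarrow1$. It satisfies (11) and (12). Moreover, $N^\epsilon_{22}\succeq0$ because $Z_\mu\succeq0$, and $\langle X^\epsilon,N^\epsilon\rangle\le0$ because $\langle Q_\mu-Q,Z_\mu-Z\rangle\le0$.

By (10) and (11), these pairs are bounded uniformly in $\epsilon$. Let $(X',N')$ be a cluster point as $\epsilon\to0$. Then (11) gives $N'=MX'+X'M+2I$. The last equation in (12) is

$$\epsilon^{2j}(X^\epsilon_{13})_{ij}+\epsilon^{2i-1}(N^\epsilon_{13})_{ij}=0,$$

so $X'_{13}$ is upper triangular and $N'_{13}$ is strictly lower triangular. Hence $X'\in\mathcal L$ and $\langle X,N'\rangle=\langle X_{22},N'_{22}\rangle\ge0$. Using (13),

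$$2\langle X'-X,M(X'-X)\rangle=\langle X'-X,N'-N\rangle=\langle X'-X,N'\rangle\le0.$$

Thus $X'=X$, and we can fix $\epsilon$ with $X^\epsilon_{22}\succ0$. In the leading $(r+k)\times(r+k)$ submatrix of $Q_\mu$, the Schur complement of the first block is $(\mu-1)(X_{22}^\epsilon+o(1))$ along the chosen sequence. This submatrix is therefore eventually positive definite. Take $\nu=1$. □

## 3 Ill-conditioned data

Both bounds in (3) use the points $\lambda_j:=e^{2\pi\sqrt j}$, $j\ge1$. This spacing is familiar from rational approximation near a branch point; see [20] and references therein. We include the estimates we need.

**Lemma 1.** **(a)** *There is a constant $c_0$ such that, for every $i$,*

$$\prod_{j\ne i}\Big(\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)^2\le c_0\sqrt{\lambda_i}.$$

**(b)** *For all large $L$, there are positive numbers $a_1,\dots,a_k$, with $k\le L^2/(4\pi^2)+O(L\ln L)$, such that $\beta(x):=\prod_j\frac{x-a_j}{x+a_j}$ satisfies $4\sqrt x\,\beta(x)^2\le1$ on $[1,e^L]$.*

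*Proof.* Let $s_j=2\pi\sqrt j$ for $j\ge0$, and let $\ell(s)=\ln\coth(|s|/2)$. Then $|x-a|/(x+a)=e^{-\ell(\ln x-\ln a)}$. The function $\ell$ decreases in $|s|$, decays exponentially, and has integral $\pi^2/2$ over $\mathbb R$. The density $w(t)=t/(2\pi^2)$ gives mass one to each interval $[s_{j-1},s_j]$. Uniformly in $s\ge0$,

$$\int_0^\infty\ell(s-t)w(t)\,dt=\frac s4+O(1),\tag{14}$$

since the integral over $\mathbb R$ is exactly $s/4$.

(a) Take $s=s_i$. For $j\ne i$, bound $\ell(s-s_j)$ above by the part of (14) over the interval adjacent to $s_j$ on the side nearer to $s$. These intervals do not overlap, so $\sum_{j\ne i}\ell(s_i-s_j)\le s_i/4+O(1)$.

(b) Let $h=c\ln L$ with $c\ge1$, and let $k$ be the least integer with $s_k\ge L+2h$. For $s\in[h,L+h]$, bound each $\ell(s-s_j)$, $1\le j\le k$, below by using the adjacent interval farther from $s$. This omits two parts of (14). The tail beyond $s_{k+1}$ contributes $O(Le^{-h})$. The interval containing $s$ contributes at most

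$$\ell(1/L)+O(L)\int_{|t|\le1/L}\ell(t)\,dt=O(\ln L).$$

Hence $\sum_{j=1}^k\ell(s-s_j)\ge s/4-O(\ln L)$, with a constant independent of $c$ once $L$ is large. Taking $a_j=e^{-h}\lambda_j$ and $x=e^{s-h}$ gives $\sqrt x\,\beta(x)^2\le e^{-h/2}L^{O(1)}$. Choose $c$ sufficiently large. □

### 3.1 An upper bound

The use of $\beta$ below is the standard device for bounding eigenvalues of solutions of Lyapunov equations [3, 16]. Combining it with (10) gives a bound that is uniform as $\mu/\nu\to1$.

**Proposition 2.** **(a)** *If $\nu<\mu$ and $r_\mu>r_\nu$, then $\mu\le\operatorname{cond}(A)\,\nu$.*

**(b)** *As $\kappa\to\infty$, $\rho(\kappa)\le(\ln\kappa/\pi)^2+O(\ln\kappa\ln\ln\kappa)$. In particular, $\rho$ is finite everywhere.*

*Proof.* Scale $A$ so that $I\preceq M\preceq\kappa^2I$. Let $r=r_\nu<r_\mu$ and $t=\mu-\nu$. Write the thin singular value decomposition of $W_\mu$ as $U(t\Sigma)V^{\mathsf T}$, and let $H=U^{\mathsf T}MU$. From $MW_\mu-\Lambda_\mu=MW_\nu-\Lambda_\nu$ and (8),

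$$(tH\Sigma+\mu I)x=-U^{\mathsf T}\Lambda_\nu Vx\qquad\text{whenever }W_\nu Vx=0.\tag{15}$$

Such $x$ form a subspace of $\mathbb R^{r_\mu}$ of codimension at most $r$.

(a) The matrix in (15) equals $H^{1/2}(tH^{1/2}\Sigma H^{1/2}+\mu I)H^{-1/2}$, so its singular values are at least $\mu/\kappa$. Since (15) holds for some $x\ne0$ and $\|\Lambda_\nu\|\le\nu$, we obtain $\mu/\kappa\le\nu$.

(b) By (15), $x^{\mathsf T}(H\Sigma+I)x\le0$ on this subspace. Put $T=H^{1/2}\Sigma H^{1/2}+I\succ I$. Substituting $x=H^{1/2}z$ shows that $z^{\mathsf T}HTz\le0$ on a subspace of codimension at most $r$. For $a>0$,

$$(H+aI)T(H+aI)-(H-aI)T(H-aI)=2a(HT+TH).$$

Thus, subject to at most $r$ linear conditions, applying $(H-aI)(H+aI)^{-1}$ to a vector does not decrease the quadratic form of $T$. Take $\beta$ and $k$ from Lemma 1(b) with $L=2\ln\kappa$. Subject to at most $kr$ linear conditions on $x$, we obtain

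$$x^{\mathsf T}Tx\le y^{\mathsf T}Ty,\qquad y:=\beta(H)x.\tag{16}$$

Next, (10) gives $\|AW_\mu-AW_\nu\|_F\le t\sqrt r$. Since $AW_\nu$ has rank $r$, at most $2r$ singular values of $AW_\mu$ exceed $t$. Equivalently, at most $2r$ singular values of $H^{1/2}\Sigma$ exceed one. The same holds for $\Sigma$, because $H\succeq I$.

Let $\Sigma_0$ be $\Sigma$ with its entries greater than one replaced by zero. The singular values of $H^{1/2}\Sigma_0$ are at most $\kappa$, and at most $2r$ of them exceed one. This matrix is similar to $H^{1/4}\Sigma_0H^{1/4}\succeq0$. By Weyl's product inequality, the product of any number of its largest eigenvalues is at most $\kappa^{2r}$. Hence at most $2r\ln\kappa$ eigenvalues exceed $e$. Subject to at most $2r+2r\ln\kappa$ linear conditions on $y$, it follows that

$$y^{\mathsf T}Ty=y^{\mathsf T}H^{1/2}\Sigma_0H^{1/2}y+\|y\|^2\le(e+1)\,y^{\mathsf T}H^{1/2}y.\tag{17}$$

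If $r_\mu>r(k+2+2\ln\kappa)$, then some $x\ne0$ satisfies both (16) and (17). This gives the contradiction

$$\|x\|^2<x^{\mathsf T}Tx\le4x^{\mathsf T}H^{1/2}\beta(H)^2x\le\|x\|^2.$$

Therefore $\rho(\kappa)\le k+2+2\ln\kappa$. □

### 3.2 A matching example

The next result completes the proof of (3).

**Proposition 3.** *For each $k\ge1$, there is an instance with $m=n=p=k+2$ and $\operatorname{cond}(A)\le(2k)^{O(1)}e^{\pi\sqrt k}$ such that $r_\nu=1$ and $r_\mu\ge k+1$ for some $\nu<\mu$.*

*Proof.* Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $v=H^{1/2}\mathbf 1$, where $\mathbf 1$ is the vector of ones. Define

$$K_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},\qquad G_{ij}=\frac{\sqrt{\lambda_i}+\sqrt{\lambda_j}}{\lambda_i+\lambda_j}.$$

By Cauchy's determinant formula, $K\succ0$ and $(K^{-1})_{ii}$ is the product in Lemma 1(a), restricted to $j\le k$. Thus $\operatorname{tr}(H^{-1/4}K^{-1}H^{-1/4})\le c_0k$, which implies $K\succeq H^{-1/2}/(c_0k)$.

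With $s=\ln(\lambda_i/\lambda_j)$, the entries of $K$ and $H^{1/4}GH^{1/4}$ are $1/\cosh(s/2)$ and $\cosh(s/4)/\cosh(s/2)$. The Fourier transforms of these functions are, respectively,

$$\frac{2\pi}{\cosh\pi\xi}\qquad\text{and}\qquad\frac{2\sqrt2\,\pi\cosh\pi\xi}{\cosh2\pi\xi};$$

see [10, Section 3.981]. The second is at least $1/\sqrt2$ times the first, so $H^{1/4}GH^{1/4}\succeq K/\sqrt2$. Consequently,

$$D:=2c_0kG-H^{-1}\succ0.$$

Since $HG+GH=v\mathbf 1^{\mathsf T}+\mathbf 1v^{\mathsf T}$, the vector $b:=-2c_0k\mathbf 1$ satisfies

$$HD+DH+vb^{\mathsf T}+bv^{\mathsf T}+2I=0.\tag{18}$$

Now set $y=-4kb-Dv$, $g=(-1,y^{\mathsf T})^{\mathsf T}$ and $a=b^{\mathsf T}y-4k-\|g\|^2-1$. Define

$$X=\begin{bmatrix}a&b^{\mathsf T}&1\\ b&D&0\\1&0&0\end{bmatrix},\qquad M_0=\begin{bmatrix}4k&v^{\mathsf T}\\ v&H\end{bmatrix},\qquad \widehat M=\begin{bmatrix}M_0&g\\ g^{\mathsf T}&\|g\|^2+1\end{bmatrix}.$$

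Let $x$ be the first column of $X$, let $S$ be the identity with its last column replaced by $x$, and put $M=S^{-\mathsf T}\widehat MS^{-1}$.

Since $v^{\mathsf T}H^{-1}v=k$, we have $M_0\succeq\frac12\operatorname{diag}(4k,H)\succeq2I$, and hence $\widehat M\succeq I$. The entries of $Gv$ lie in $[0,2k]$. Thus $\|g\|$, $\|S\|$ and $\|S^{-1}\|$ are bounded by polynomials in $k$, and $\operatorname{cond}(M)\le(2k)^{O(1)}\lambda_k$.

The leading block of $M$ is $M_0$, and the choice of $a$ gives $Mx=(-1,y^{\mathsf T},-4k)^{\mathsf T}$. The first column of $MX+XM+2I$ therefore has blocks $-1-1+2$, $\ y+4kb+Dv$, and $-4k+4k$, all of which vanish. Its $(2,2)$ block vanishes by (18). Thus $X$ solves (13) with $r=1$, and Proposition 1 applies. □

## 4 Nearly orthogonal data

If $\operatorname{cond}(A)\le1+\delta$, we can scale $A$ so that

$$C=I+\Delta,\qquad\|\Delta\|\le\delta.\tag{19}$$

Solving (11) involves triangular truncation, whose norm on the Schatten $q$-class has order $q$ [8, 9]. A direct perturbation argument would therefore need $q=O(1/\delta)$. We show below that a congruence removes the first-order effect of $\Delta$, which allows $q$ to approach $4\pi/\delta^2$.

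### 4.1 A Schatten norm estimate

Heinävaara [11, Theorem 1.4] proves that, for Hermitian matrices $T_1,T_2$ and $q>0$, there is a positive measure $\omega$ on $\mathbb R^2$ such that

$$\operatorname{tr}|xT_1+yT_2|^q=\int|xa+yb|^q\,d\omega(a,b)\qquad\forall x,y\in\mathbb R.\tag{20}$$

The following lemma combines (20) with the trace-of-powers argument in [9] and a scalar inequality of Pichorides type [17]. The same measure is used by Long [12] to obtain sharp constants for Volterra operators.

**Lemma 2.** *For each $\theta\in(0,\pi)$, there is $c>0$ with the following property. If $q$ is a sufficiently large even integer and $U,V$ are symmetric with $\|U-V\|_q\le(\theta/q)\|V\|_q$, then $\operatorname{tr}(UV)^{q/2}\ge c\|V\|_q^q$.*

*Proof.* Assume $\|V\|_q=1$, and write

$$2^{-1/q}\begin{bmatrix}0&U\\ V&0\end{bmatrix}=T_1+iT_2$$

with $T_1,T_2$ Hermitian. Then $\|T_1\|_q=\|U+V\|_q/2\ge1-\theta/(2q)$ and $\|T_2\|_q\le\theta/(2q)$. For even $q$, (20) is a polynomial identity, so it extends to $(x,y)=(1,i)$. Hence

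$$\operatorname{tr}(UV)^{q/2}=\int\operatorname{Re}(a+ib)^q\,d\omega.$$

Fix $\phi\in(\theta/2,\pi/2)$. Treating the cases $|b|\le\phi|a|/q$ and $|b|>\phi|a|/q$ separately gives

$$\operatorname{Re}(a+ib)^q\ge a^q\cos\phi-2(1+q/\phi)^qb^q.$$

The integral is therefore at least

$$\Big(1-\frac\theta{2q}\Big)^q\cos\phi-2\Big(\frac\theta{2q}+\frac\theta{2\phi}\Big)^q,$$

which tends to $e^{-\theta/2}\cos\phi>0$. □

Fix $\theta\in(0,\pi)$, and let $q$ be the largest integer with

$$q\equiv2\pmod4,\qquad q\le4\theta/\delta^2.\tag{21}$$

Through the end of Section 4.2, $O(\cdot)$ for a matrix refers to its $q$-norm. Constants, and the required smallness of $\delta$, depend only on $\theta$. Let $H_0:=I+\Delta/2$.

**Proposition 4.** *Assume (19) with $\delta$ small. Let $Q\succeq0$, $0\preceq Z\preceq I$ and $QZ=0$. Suppose $X,N$ are symmetric, $XZ+QN=0$, and $X_{22}N_{22}$ is nilpotent. Define*

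$$R:=(Q+C)X+X(Q+C)-CNC,\qquad Y:=2X+QX+XQ.$$

*Then*

$$\|X\|_q=O(\delta^{-2})\|R\|_q,\qquad\|Y-H_0NH_0\|_q=O(1)\|R\|_q.$$

*Proof.* If $N=R=0$, then $X=0$ by (6). We may therefore normalize $\|N\|_q+\delta^{-2}\|R\|_q=1$. We have

$$Y=CNC-\Delta X-X\Delta+R,\tag{22}$$

and $2\|X\|_q\le\|Y\|_q$ by (6). Hence $X,Y=O(1)$ and

$$D:=Y-N=\Delta(N-X)+(N-X)\Delta+O(\delta^2)=O(\delta).\tag{23}$$

We first show that $QN=O(\delta^2)$. Put $F=Q^2+2Q$, $\Gamma=(Q+2I)^{-1}$ and $\Phi=\Gamma F^{1/2}$. Then $Q=\Phi F^{1/2}$ and $\Phi^2=I-2\Gamma\preceq I$. Let $K$ be zero except for $K_{13}=Q_{11}^{-1}X_{13}$. If $\Pi_1,\Pi_3$ are the projections onto blocks $1,3$, then (12) gives

$$X\Pi_3=QK,\qquad\Pi_1N=-KZ,\qquad\Pi_1D\Pi_3=FK+KZ.$$

By (7), $F^{1/2}KZ^{1/2}=O(\delta)$. Thus $\Phi N=-\Gamma F^{1/2}KZ$ and $XZ^{1/2}=\Phi F^{1/2}KZ^{1/2}$ are $O(\delta)$. It follows from (23) that $\Phi Y=O(\delta)$, and then from (6) that $\Phi X=O(\delta)$. Also,

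$$NZ^{1/2}=YZ^{1/2}+O(\delta)=2XZ^{1/2}+\Phi^2YZ^{1/2}+O(\delta)=O(\delta).$$

Substituting these estimates into (23) yields $\Phi DZ^{1/2}=O(\delta^2)$. Applying (7) to $\Phi KZ^{1/2}$ now gives

$$QN=-F^{1/2}(\Phi KZ^{1/2})Z^{1/2}=O(\delta^2).\tag{24}$$

Next we expand $Y$ to second order. Write $\mathcal S(T)=2T+QT+TQ$. By (24), $\mathcal S(X-N/2)=D+O(\delta^2)$, so $X=N/2+O(\delta)$ by (6). Then (23) becomes $D=\frac12(\Delta N+N\Delta)+O(\delta^2)$. In particular,

$$Y-H_0NH_0=O(\delta^2).\tag{25}$$

Since $\mathcal S(\Gamma\Delta N)=\Delta N+\Gamma\Delta NQ=\Delta N+O(\delta^3)$, another use of (6) gives

$$X=\tfrac12(N+\Gamma\Delta N+N\Delta\Gamma)+O(\delta^2).$$

Substitute this into (22) and use $2\Gamma=I-\Phi^2$. With $H=H_0-\frac12\Delta\Gamma\Delta$ and $J=\frac14\Delta N\Delta$, we obtain

$$\widetilde Y:=Y-J\Phi^2-\Phi^2J=HNH+J+R+O(\delta^3).\tag{26}$$

In view of $X=O(1)$ and (25), it suffices to prove that $\|R\|_q>\epsilon\delta^2$ for some $\epsilon=\epsilon(\theta)>0$. Suppose not, so that $1-\epsilon\le\|N\|_q\le1$. Put

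$$U=H^{-1/2}\widetilde YH^{-1/2},\qquad V=H^{1/2}NH^{1/2},\qquad G=H^{-1/2}J\Phi^2H^{-1/2}.$$

By (26) and (21),

$$\|U-V\|_q\le(1+O(\epsilon+\delta))\frac{\delta^2}4\|V\|_q\le\frac{\theta+\pi}{2q}\|V\|_q$$

when $\epsilon$ and $\delta$ are small. With $j=q/2$, Lemma 2 gives $\operatorname{tr}(UV)^j\ge c\|V\|_q^q$.

The matrix $YN$ is similar to $(U+G+G^{\mathsf T})V$. Each of $U$, $U+G$ and $U+G+G^{\mathsf T}$ has $q$-norm at most $(1+O(1/q))\|V\|_q$. Since $\Phi N=O(\delta)$, we also have $\|GV\|_j=\|VG^{\mathsf T}\|_j=O(\delta^3)$. Telescoping and Hölder's inequality give

$$|\operatorname{tr}S^j-\operatorname{tr}T^j|\le j\|S-T\|_j\max\{\|S\|_j,\|T\|_j\}^{j-1}.$$

Apply this first to $UV$ and $(U+G)V$, and then to $V(U+G)$ and $V(U+G+G^{\mathsf T})$. By cyclicity of the trace,

$$\operatorname{tr}(YN)^j\ge(c-O(q\delta^3))\|V\|_q^q>0.\tag{27}$$

On the other hand, (12) shows that $YN$ is block upper triangular, with diagonal blocks

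$$-F_{11}(K_{13}Z_{33}K_{13}^{\mathsf T}),\qquad 2X_{22}N_{22},\qquad-(K_{13}^{\mathsf T}F_{11}K_{13})Z_{33}.$$

A product of two positive semidefinite matrices has nonnegative eigenvalues. Hence all eigenvalues of $YN$ are real and nonpositive. Since $j$ is odd, this contradicts (27). □

### 4.2 An upper bound

We now integrate Proposition 4 along the path.

**Proposition 5.** *For fixed $\theta\in(0,\pi)$ and small $\delta$, we have $\rho(1+\delta)\le1+(c\delta)^q$, where $q$ is given by (21) and $c$ depends only on $\theta$.*

*Proof.* Assume (19) and $r_\mu>r:=r_\nu\ge1$. Scale $B$ so that $\nu=1$. By Proposition 2, $t:=\mu-1\le\delta$ and $r_s\le\rho(2)r$ for $s\in[1,\mu]$. Put $\eta=\delta r^{1/q}$. We claim that, at every point $s\in(1,\mu)$ where $(Q_s,Z_s)$ is differentiable,

$$\frac d{ds}\big(Q_s^2+2sQ_s-H_0Z_sH_0\big)+\Delta Q_s+Q_s\Delta=-2sH_0^2+O(\eta),\qquad \dot Q_s=O(\delta^{-2}\eta).\tag{28}$$

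To prove (28), we may rescale $B$ by $1/s$ and work at $s=1$. Let $\Pi$ project onto $\operatorname{range}Q$, and put $\Gamma=(Q+2I)^{-1}$ and $\Psi=Q\Gamma$. Define

$$\widehat X=\Psi\Delta+\Delta\Psi-\Psi\Delta\Psi,\qquad\widehat N=-\Pi\Gamma\Delta Z-Z\Delta\Gamma\Pi.$$

Both are $O(\eta)$, since $\Psi$ and $\Pi$ are contractions of rank $O(r)$. Moreover, $\widehat XZ+Q\widehat N=0$ and

$$Q\widehat X=Q\Delta-2\Psi\Delta(I-\Psi)=Q\Delta+O(\eta).$$

We apply Proposition 4 to

$$X=\dot Q+\Pi+\widehat X,\qquad N=\dot Z-2(I-\Pi)+\widehat N.$$

By (11), $XZ+QN=0$. Also $X_{22}=\dot Q_{22}=0$, because the $(2,2)$ block of $Q_s$ is positive semidefinite on both sides of the point where it vanishes. The first equation in (11) gives

$$R=-Q\Delta-\Delta Q-C\Pi\Delta-\Delta\Pi C+(Q+C)\widehat X+\widehat X(Q+C)-C\widehat NC=O(\eta).$$

Finally,

$$Y=\frac d{ds}(Q_s^2+2sQ_s)+2\Pi+Q\Delta+\Delta Q+O(\eta),$$

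$$H_0NH_0=H_0\dot ZH_0-2H_0^2+2\Pi+O(\eta).$$

The two conclusions of Proposition 4 therefore give (28).

Now consider the Lipschitz function

$$\Xi_s:=Q_s^2+2sQ_s+(s-1)(\Delta Q_s+Q_s\Delta)-H_0Z_sH_0,\qquad 1\le s\le\mu.$$

Since $s-1\le\delta$, (28) gives $\dot\Xi_s=-2sH_0^2+O(\eta)$ almost everywhere. Hence

$$\mathcal E:=\Xi_\mu-\Xi_1+(\mu^2-1)H_0^2=O(t\eta).$$

The quadratic form of $\Xi_1$ is nonpositive on $\ker Q_1$, which has codimension $r$. The quadratic form of

$$\Xi_\mu+t^2\Delta^2=(Q_\mu+t\Delta)^2+2\mu Q_\mu-H_0Z_\mu H_0$$

is nonnegative on $H_0^{-1}\ker Z_\mu$, which has dimension at least $r_\mu$. On the intersection of these subspaces,

$$x^{\mathsf T}\mathcal Ex\ge\big(2t(1-\delta/2)^2-t^2\delta^2\big)\|x\|^2\ge t\|x\|^2.$$

Thus $\mathcal E$ has at least $r_\mu-r$ eigenvalues greater than or equal to $t$. It follows that $(r_\mu-r)t^q\le\|\mathcal E\|_q^q\le(ct\delta)^qr$. □

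Letting $\theta\uparrow\pi$ proves the upper bound in (4).

### 4.3 A matching example

Hilbert's matrix is the classical example for triangular truncation. We exponentiate its triangular part to show that the exponent in Proposition 4 is asymptotically sharp. In this subsection, $O(\cdot)$ refers to the operator norm unless stated otherwise. We use Hilbert's inequalities: the matrices $[1/(i+j-1)]_{i,j\ge1}$ and $[1/(j-i)]$, the latter with zero diagonal, have norm at most $\pi$.

**Lemma 3.** *Let $0<\tau<1/2$ and $\alpha=\tau^2/\pi$, and suppose $4\le r^\alpha\le1/\alpha$. There are symmetric $r\times r$ matrices $M_1,M_3$ with eigenvalues in $[\frac{1-\tau}{1+\tau},\frac{1+\tau}{1-\tau}]$, an upper triangular $T$, and a strictly lower triangular $T'$ such that*

$$\|T\|\asymp r^\alpha,\qquad R:=M_1T+TM_3-T'=O(\tau^2).$$

*Proof.* Let $V_{ij}=1/(j-i)$ for $j>i$ and $V_{ij}=0$ otherwise. Then $\|V\|\le1+\ln r$, and $\Theta:=V-V^{\mathsf T}$ has norm at most $\pi$.

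The $(i,j)$ entries of $VV^{\mathsf T}$ and $V^{\mathsf T}V$ are sums of $1/((k-i)(k-j))$ over $\max\{i,j\}<k\le r$ and $1\le k<\min\{i,j\}$, respectively. If the two sums are extended to $+\infty$ and $-\infty$, they agree under $k\mapsto i+j-k$. The added tails form Gram matrices of sections of $[1/(i+j-1)]$, so each lies between $0$ and $\pi^2I$. Hence $\|VV^{\mathsf T}-V^{\mathsf T}V\|\le\pi^2$.

Let $F=e^{\alpha V}$. This is the upper triangular Toeplitz matrix of the series $(1-z)^{-\alpha}$. Its row sums are $\prod_{j=1}^{k-1}(1+\alpha/j)\ge k^\alpha$ for $k=1,\dots,r$. Thus $r^\alpha/2\le\|F\|\le(er)^\alpha$.

The function $g(s)=e^{sV}e^{(\alpha-s)V^{\mathsf T}}$ satisfies

$$g''(s)=e^{sV}(\Theta^2+V^{\mathsf T}V-VV^{\mathsf T})e^{(\alpha-s)V^{\mathsf T}}=O(r^\alpha)\qquad(0\le s\le\alpha).$$

Taylor's formula gives $F-F^{\mathsf T}=\alpha\Theta F^{\mathsf T}+O(\alpha^2r^\alpha)$.

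Let $S_3$ be the permutation matrix that reverses the coordinates, and let $S_1=\Theta S_3/\pi$. Conjugation by $S_3$ transposes Toeplitz matrices. Hence $S_1,S_3$ are symmetric contractions and $\tau^2S_1FS_3=\alpha\Theta F^{\mathsf T}$. The strictly upper triangular matrix $U=F-I$ therefore satisfies

$$U-\tau^2S_1US_3-U^{\mathsf T}=\alpha\Theta+O(\alpha^2r^\alpha)=O(\tau^2).\tag{29}$$

Factor $I-\tau S_1=G_1^{\mathsf T}G_1$ and $I-\tau S_3=G_3G_3^{\mathsf T}$ with $G_1,G_3$ upper triangular. Set

$$M_1=G_1^{-\mathsf T}(I+\tau S_1)G_1^{-1},\qquad M_3=G_3^{-1}(I+\tau S_3)G_3^{-\mathsf T},$$

$$T=G_1UG_3,\qquad T'=2G_1^{-\mathsf T}U^{\mathsf T}G_3^{-\mathsf T}.$$

Each $M_i$ is similar to $(I-\tau S_i)^{-1}(I+\tau S_i)$, and $G_1^{\mathsf T}RG_3^{\mathsf T}$ is twice the left side of (29). The assertions follow, since the $G_i$ and their inverses are bounded. □

**Proposition 6.** *For every small $\delta>0$, there is an instance with $\operatorname{cond}(A)\le1+\delta$ and $m=n=p=2r+1$, where $r\le\delta^{-(4\pi+o(1))/\delta^2}$, such that $r_\nu=r$ and $r_\mu\ge r+1$ for some $\nu<\mu$.*

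*Proof.* Fix $0<\epsilon<1/4$. Constants below may depend on $\epsilon$. Apply Lemma 3 with

$$\tau=\frac\delta{2+\epsilon},\qquad r=\big\lceil\tau^{-(1+4\epsilon)/\alpha}\big\rceil.$$

Then $\omega:=\|T\|\asymp\tau^{-1-4\epsilon}$. Choose unit vectors $u,v$ with $Tv=\omega u$.

For any upper triangular $S$ and strictly lower triangular $S'$, the product of

$$\begin{bmatrix}0&S\\ S^{\mathsf T}&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&S'\\ S'^{\mathsf T}&0\end{bmatrix}$$

is nilpotent. Apply Proposition 4 to this pair, with $Q=Z=0$, $C=\operatorname{diag}(M_1,M_3)^{-1}$, and $2\tau/(1-\tau)$ in place of $\delta$. It gives

$$\|S\|_q=O(\tau^{-2})\|M_1S+SM_3-S'\|_q,\qquad q=(\theta+o(1))/\tau^2.\tag{30}$$

Choose $\theta<\pi$ with $(1+4\epsilon)\pi/\theta<1+5\epsilon$. Taking $(S,S')=(T,T')$ shows that

$$\|T\|_q=O(r^{1/q})=O(\tau^{-1-5\epsilon}).\tag{31}$$

Let $\zeta=\tau^{1+\epsilon}$ and $\sigma=\zeta/\tau^2$, and define

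$$M_0=\begin{bmatrix}M_1&\zeta u\\ \zeta u^{\mathsf T}&1\end{bmatrix},\qquad K=\begin{bmatrix}\sigma R\\ \zeta v^{\mathsf T}\end{bmatrix},\qquad M=\begin{bmatrix}M_0&M_0K\\ K^{\mathsf T}M_0&M_3\end{bmatrix}.$$

Since $K=O(\zeta)$, we have $\|M-I\|\le(2+o(1))\tau$. Thus $M\succ0$ and $\operatorname{cond}(M^{1/2})\le1+\delta$ for small $\delta$.

Let $X,N$ solve (13) with $k=1$. We show that $X_{22}>0$. Write the leading $(r+1)\times(r+1)$ block of $X$ as $X'-M_0^{-1}$, and let $\overline X$ be $X_{13}$ with a zero row appended. The corresponding leading block of $N$ vanishes, so

$$M_0X'+X'M_0=-M_0K\overline X^{\mathsf T}-\overline XK^{\mathsf T}M_0.$$

By (6), the norm of $X'$ is $O(\zeta)$ times that of $X_{13}$, in both the $q$-norm and the operator norm. Computing the $(1,3)$ block of $N$ gives

$$M_1(X_{13}-\sigma T)+(X_{13}-\sigma T)M_3-(N_{13}-\sigma T')=-[\,I_r\ \ 0\,]X'M_0K.$$

Hence (30) yields $\|X_{13}-\sigma T\|_q=O(\tau^{2\epsilon})\|X_{13}\|_q$. Together with (31), this implies

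$$\|X_{13}-\sigma T\|=O(\sigma\tau^{-1-3\epsilon})=o(\sigma\omega).$$

In particular, $X_{11}$ and $X_{22}$ are $O(1+\zeta\sigma\omega)=o(\sigma\omega)$. Since $M_{32}=\zeta v+O(\zeta^2)$, the equation $N_{12}=0$ becomes

$$(M_1+I)X_{12}=-X_{13}M_{32}-\zeta X_{11}u-\zeta X_{22}u=-\zeta\sigma\omega\,(u+o(1)).$$

The equation $N_{22}=0$ then gives

$$X_{22}=-1-\zeta u^{\mathsf T}X_{12}=-1+\big(\tfrac12+o(1)\big)\zeta^2\sigma\omega.$$

This is positive for small $\delta$, because $\zeta^2\sigma\omega\asymp\tau^{-\epsilon}$. Proposition 1 supplies the instance. Finally,

$$\ln r=\big((1+4\epsilon)(2+\epsilon)^2\pi+o(1)\big)\,\delta^{-2}\ln(1/\delta),$$

and $\epsilon$ can be taken arbitrarily small. □

Since $\rho(1+\delta)\ge1+1/r$, Proposition 6 completes the proof of (4).

### 4.4 The threshold in a given dimension

**Proposition 7.** *The threshold $\kappa_d$ satisfies (5).*

*Proof.* Fix $\gamma>0$ and put $\delta=\gamma\sqrt{2\pi\ln\ln d/\ln d}$. Then

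$$\delta^{-(4\pi+o(1))/\delta^2}=d^{\,\gamma^{-2}+o(1)}.$$

If $\gamma<1$, then (4) gives $\rho(1+\delta)<1+1/d$ for large $d$. An increase in rank with $\min\{m,n\}\le d$ has ratio at least $1+1/d$, so none occurs. If $\gamma>1$, the instance in Proposition 6 has dimension at most $d$ for large $d$. □

## 5 Conclusions

We determined how far a larger penalty can raise the rank in (1), with sharp constants for ill-conditioned and for nearly orthogonal data. We also located the condition number at which monotonicity is first lost as the dimension grows. The exact value of $\rho(\kappa)$ at a fixed $\kappa>1$ remains open.

The Lasso behaves differently at both ends. Let $x\in\mathbb R^d$ have $r$ entries equal to $1$ and the others equal to $-\epsilon$. The cosine of its angle with $\mathbf 1$ tends to $\sqrt{r/d}$ as $\epsilon\downarrow0$. A positive definite matrix of condition number at most $\kappa^2$ can turn a vector through any angle with cosine at least $2\kappa/(1+\kappa^2)$. Thus, if $d/r<(\kappa+1/\kappa)^2/4$ and $\epsilon$ is small, there is such a Gram matrix $M=A^{\mathsf T}A$ with $Mx=\mathbf 1$.

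Let $w$ be the positive part of $x$, and choose a response $b$ with $A^{\mathsf T}b=Mw+\nu\mathbf 1$. The Lasso solution at penalty $\nu+t$ is $w-tx$ for $0\le t<1$, so its support grows from $r$ to $d$. The much smaller ratios in (3) and (4) therefore come from the way a shared data matrix interacts with the trace norm, and do not follow from conditioning alone.
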